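# ORACLE COMPLEXITY OF NONSMOOTH DC PROGRAMMING WITH LIPSCHITZ COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of oracle calls needed to find an approximately critical or Clarke stationary point of a difference of two convex (DC) functions. Both components are globally $L$-Lipschitz, the initial optimality gap is at most $\Delta$, and the dimension is unrestricted. For a radius $\delta$ and a tolerance $\varepsilon$, let $\kappa=L/\varepsilon$ and $N=\Delta/(\delta\varepsilon)$ exceed an absolute constant. We prove that, up to constant factors, approximate criticality costs $N^{1-\Theta(1/\kappa)}$ exactly solved convex subproblems, or $\kappa^2N^{1-\Theta(1/\kappa)}$ subgradients. The lower bounds hold for all randomized methods, and the upper bounds are attained by a new deterministic multiscale method. With a randomized escape procedure, the method reaches approximate Clarke stationarity in the sense of Goldstein within the same subgradient bound, without assuming that subdifferentials are polytopes. For this condition we prove the lower bound $\Omega(\kappa N^{1-O(1/\kappa)})$ when $N/\kappa$ exceeds an absolute constant.

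**Key words.** nonsmooth optimization, DC functions, oracle complexity, lower bounds, criticality, Clarke stationarity

**AMS subject classifications.** 90C26, 90C60, 49J52, 65K05

## 1. Introduction.

Local methods for minimizing a difference of convex (DC) functions $f=f_1-f_2$ work with the two components separately. The DC algorithm (DCA) [16] linearizes $f_2$ and solves the resulting convex problem, while bundle methods collect subgradients of both components. Most of these methods aim at critical points. Joki, Bagirov, Karmitsa, Mäkelä, and Taheri [9] added an escape procedure and obtained finite termination at an approximate Clarke stationary point, assuming that the subdifferentials of the components are polytopes. Their work leads to the question of how much information about $f_1$ and $f_2$ each stopping condition requires, and how much the convexity of the components can save.

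Let $\delta$ be the radius and $\varepsilon$ the tolerance of the stopping condition. Let $L$ be a Lipschitz constant and $\Delta$ a bound on the initial gap, and put

$$\kappa=L/\varepsilon,\qquad N=\Delta/(\delta\varepsilon).$$

The usual analysis counts $O(N)$ steps, each decreasing $f$ by an amount of order $\delta\varepsilon$. It gives randomized methods which find Goldstein stationary points of Lipschitz functions with $O(\kappa^2N)$ subgradients [7, 18]. Kong and Lewis [10] obtain a deterministic bound $O(\kappa^3N)$ for DC functions from a directional subgradient oracle. Rates for the DCA and for proximal DC methods are proved in [1, 17]. For convex objectives, a better dependence on $\delta$ is known in terms of the distance to a minimizer [12].

On the side of lower bounds, Kornowski [11] recently proved that the order $\kappa^2N$ is optimal for Goldstein stationarity of Lipschitz functions. His theorem concerns zero-respecting methods in the range $N=O(\kappa^2)$, and the oracle gives no access to a DC decomposition. Li and Pan [13] treat weakly convex functions, whose natural decomposition has a quadratic, and hence non-Lipschitz, component. Ding and Yuan [8] prove an exponential lower bound for deterministic methods. These results do not determine the complexity of DC programming with Lipschitz components.

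In this paper, we prove the following dimension-free bounds for this class. Here $c,C>0$ are absolute constants and $\kappa,N\ge C$. The last lower bound also requires $N\ge C\kappa$.

| Stopping condition | Oracle | Lower bound | Upper bound |
|---|---|---|---|
| criticality | convex subproblems | $cN^{1-C/\kappa}$ | $CN^{1-c/\kappa}$ |
| criticality | first order | $c\kappa^2N^{1-C/\kappa}$ | $C\kappa^2N^{1-c/\kappa}$ |
| Clarke stationarity | first order | $c\kappa N^{1-C/\kappa}$ | $C\kappa^2N^{1-c/\kappa}$ |

As long as $\ln N=O(\kappa)$, the DCA with a trust region of radius $\delta$ is therefore optimal for criticality up to a constant factor. This holds even among randomized methods which solve convex subproblems exactly. For smaller radii the order $1/\delta$ can be beaten, and the optimal exponent of $1/\delta$ is $1-\Theta(\varepsilon/L)$ for both stopping conditions.

Section 2 contains the definitions and the main theorem. The lower bounds are proved in section 3, and section 4 provides two escape procedures. The multiscale method is presented and analyzed in section 5, and section 6 concludes the paper.

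## 2. Preliminaries.

We minimize $f=f_1-f_2$ over $\mathbb R^n$, starting from the origin. The norm is Euclidean, $B_r(x)$ is a closed ball, and $t_+=\max\{t,0\}$.

*Assumption* A. The functions $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex and $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

We write $\partial f$ for the Clarke subdifferential, which satisfies $\partial f(x)\subseteq\partial f_1(x)-\partial f_2(x)$ [6]. The Goldstein subdifferential $\partial_\delta^Gf(x)$ is the closed convex hull of the sets $\partial f(x')$ with $x'\in B_\delta(x)$.

**Definition 2.1.** A point $x$ is *$(\delta,\varepsilon)$-critical* if there are $x_i\in B_\delta(x)$ and $\xi_i\in\partial f_i(x_i)$, $i=1,2$, with $\|\xi_1-\xi_2\|\le\varepsilon$. It is *$(\delta,\varepsilon)$-Clarke stationary* if $\operatorname{dist}(0,\partial_\delta^Gf(x))\le\varepsilon$.

The first condition is a two-parameter version of the one in [17]. The second is the stopping condition of [9], with the letters $\delta$ and $\varepsilon$ interchanged.

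We use two oracles.

- The *first order oracle* receives $i\in\{1,2\}$ and $x$, and returns $f_i(x)$ and a subgradient of $f_i$ at $x$. Our upper bounds hold for every selection of subgradients. Our lower bounds hold even if all of $\partial f_i(x)$ is returned.
- The *subproblem oracle* receives $i$ and a proper closed convex function $\psi$ with $\psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It returns the least norm minimizer of $f_i+\psi$ and the first order information at that point. This covers proximal steps, DCA steps restricted to any ball, and first order calls.

The *complexity* of a stopping condition is the least $Q$ such that some randomized method, knowing $L,\Delta,\delta,\varepsilon$ and making at most $Q$ calls, satisfies the condition with probability at least $2/3$ for every $n$ and every pair obeying Assumption A.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that the following holds for $\kappa\ge C$ and $N\ge C$.*

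(i) *With the subproblem oracle, the complexity of $(\delta,\varepsilon)$-criticality lies between $cN^{1-C/\kappa}$ and $CN^{1-c/\kappa}$.*

(ii) *With the first order oracle, it lies between $c\kappa^2N^{1-C/\kappa}$ and $C\kappa^2N^{1-c/\kappa}$.*

(iii) *With the first order oracle, the complexity of $(\delta,\varepsilon)$-Clarke stationarity is at most $C\kappa^2N^{1-c/\kappa}$. If $N\ge C\kappa$, it is at least $c\kappa N^{1-C/\kappa}$.*

*The upper bounds in* (i) *and* (ii) *are attained by deterministic methods.*

This theorem is the combination of Theorems 3.5 and 5.9.

Let $f_i^*$ be the conjugate of $f_i$. The *linearization error* of a vector $y$ at $x$ is

$$\alpha_i(y;x)=f_i(x)+f_i^*(y)-y^Tx\ge0.$$

It is convex in $y$ and vanishes exactly on $\partial f_i(x)$. We abbreviate $\alpha=\alpha_2$. Directly from the definition,

$$\alpha(y;x')+\alpha(y';x)=\alpha(y;x)+\alpha(y';x')+(y-y')^T(x-x').\tag{1}$$

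**Lemma 2.3.** *Under Assumption* A*, every $(\delta,\varepsilon)$-Clarke stationary point is $(2\kappa\delta,3\varepsilon)$-critical.*

*Proof.* Let $x$ be such a point. The compact convex set $S_i=\{y\mid\alpha_i(y;x)\le2L\delta\}$ contains $\partial f_i(x')$ for all $x'\in B_\delta(x)$. Hence $\partial^G_\delta f(x)\subseteq S_1-S_2$. By the Brøndsted–Rockafellar theorem [3], a vector with $\alpha_i(y;x)\le r\varepsilon$ is within $\varepsilon$ of a subgradient of $f_i$ at a point of $B_r(x)$. Take $r=2\kappa\delta$. □

## 3. Hardness of the criticality condition.

We use a randomly rotated chain of variables which can only be discovered in order. This technique is standard [4, 14], and a chain divided into blocks of length of order $\kappa^2$ also appears in [11].

The new difficulty is to keep both components Lipschitz. Each completed block leaves a common subgradient of unit size in $f_1$ and $f_2$, so $T$ blocks would lead to the Lipschitz constant $\sqrt T$. We give each block extra variables along which this common subgradient can be halved repeatedly. Every halving is rewarded by a small decrease of $f$. If too many halvings are postponed, their rewards together form a descent direction.

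### 3.1. The hard instance.

Fix integers $p\ge4$ and $T\ge2$, and let

$$J=\lceil\log_4T\rceil,\qquad G_j=(1+2/p)^j,\qquad \omega=\frac1{300p(p^2+1)}.$$

A point $x\in\mathbb R^d$ consists of $T$ blocks. The coordinates of block $t$ are, in this order,

$$z_t,\quad v_{t,1},\dots,v_{t,p^2},\quad u_{t,0},\dots,u_{t,J}.$$

Let $K$ be the box given by $z_t\ge-2\omega$, $v_{t,i}\le1/p$, and $-2\omega\le u_{t,j}\le2^jG_j$. Define

$$\rho_t(x)=\min\Big\{\min_{1\le i\le p^2}p(v_{t,i}+3i\omega),\ u_{t,0}+\tfrac1{100}\Big\},\qquad \pi(x)=2\Big(\sum_t(z_t-\rho_t(x))_+^2\Big)^{1/2}.$$

The first component is

$$g(x)=9p\operatorname{dist}(x,K)+\pi(x).$$

The function $\pi$ is convex and $3p$-Lipschitz. Thus $g$ is convex and $12p$-Lipschitz, and $g\ge g(0)=0$.

For the second component, set $u_{t,J+1}=0$ and

$$A_{t,j}(x)=3\cdot2^{-j}u_{t,j}+\frac3p\,2^{-j-1}u_{t,j+1}-\frac1{10},\qquad A_t^*(x)=\max_{0\le j\le J}A_{t,j}(x).$$

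For $b=(b_{t,j})$ write $\hat b_{t,j}=2^{-j}b_{t,j}$. With the convention $a_{T+1}=0$, let $W$ be the compact convex set of all $(a,\beta,b)$ such that

$$0\le\beta_t\le a_t\le1,\quad b_{t,j}\ge0,\quad\sum_jb_{t,j}\le a_t-\beta_t+a_{t+1},\quad\|\beta\|\le1,\quad\|\hat b\|\le p.$$

We put $h(x)=\max_W\Phi(x;\cdot)$, where

$$\Phi(x;a,\beta,b)=a_1+\sum_{t=1}^T\Big(\beta_t(1+z_t)-\tfrac32a_t+\sum_jb_{t,j}A_{t,j}(x)\Big)-\frac{\|\beta\|^2+\|\hat b\|^2}{200}.$$

**Lemma 3.1.** *The function $h$ is convex, nonnegative, and $5p$-Lipschitz, and it has a $1600$-Lipschitz gradient. For a maximizer $(a,\beta,b)$, with $\hat b_{t,-1}=0$,*

$$\frac{\partial h}{\partial z_t}=\beta_t,\qquad\frac{\partial h}{\partial v_{t,i}}=0,\qquad\frac{\partial h}{\partial u_{t,j}}=3\hat b_{t,j}+\frac3{2p}\hat b_{t,j-1}.\tag{2}$$

*Moreover, $g-h\ge-24T^{1+2/p}$.*

*Proof.* The function $\Phi$ is affine in $x$ and vanishes at $0\in W$. Its gradient in $x$ is the right side of (2). This is the image of $(\beta,\hat b)$ under a linear map of norm at most $4$, and its norm is at most $\sqrt{1+16p^2}\le5p$. In the remaining variables, $\Phi$ is a linear function minus $\|(\beta,\hat b)\|^2/200$. Adding the optimality conditions at two points shows that the optimal $(\beta,\hat b)$ is unique and $400$-Lipschitz in $x$. This proves the claims about $h$.

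Since $9p\ge3p+5p$, projection onto $K$ does not increase $g-h$. On $K$ we have $\rho_t\le1.01$ and $A_{t,j}\le4G_J$, so $h\le1+3T+\pi/2+8TG_J$. Therefore $g-h\ge-12TG_J$, and $G_J\le e^{2J/p}\le2T^{2/p}$. □

**Lemma 3.2.** *If $A_T^*(x)<0.8$, then $\|\xi-\nabla h(x)\|>1/3$ for all $\xi\in\partial g(x)$.*

*Proof.* Suppose that $e=\xi-\nabla h(x)$ has norm at most $1/3$. Outside $K$ all subgradients of $g$ have norm at least $6p$, so $x\in K$. Hence

$$\xi=\nu+\sum_tq_t(\mathbf 1_{z_t}-\sigma_t),$$

where $\mathbf 1_{z_t}$ is a coordinate vector and the other terms have the following properties.

- The vector $\nu$ is normal to $K$. Its entry is nonpositive at every coordinate which is below its upper bound.
- The vector $\sigma_t\ge0$ is a supergradient of $\rho_t$, supported on the coordinates attaining the minimum.
- We have $q\ge0$ and $\|q\|\le2$. Moreover, $q_t=0$ if $z_t<\rho_t$, and $\|q\|=2$ if $\pi(x)>0$.

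Let $(a,\beta,b)$ maximize $\Phi(x;\cdot)$. Note that $b_{t,j}\le2$.

First, we show that $\|\hat b\|<p$. Assume that $\|\hat b\|=p$. Call a pair $(t,j)$ with $j<J$ *blocked* if $u_{t,j+1}$ is at its upper bound. For a blocked pair,

$$A_{t,j+1}-A_{t,j}\ge3\Big(G_j\Big(\frac1p-\frac2{p^2}\Big)-\frac\omega{2p}\Big)\ge0.$$

Moving weight from $b_{t,j}$ to $b_{t,j+1}$ changes $\|\hat b\|^2$ at the rate $2^{-j}(\hat b_{t,j+1}-2\hat b_{t,j})$. Optimality therefore forces $\hat b_{t,j+1}\ge2\hat b_{t,j}$, and the blocked pairs contribute at most $p^2/4$ to $\|\hat b\|^2$. The pairs with $j=J$ contribute at most $4T4^{-J}\le p^2/4$. Thus the other pairs contribute at least $p^2/2$. For each of them, (2) shows that the entry of $e$ at $u_{t,j+1}$ is at most $-3\hat b_{t,j}/(2p)$. This gives $\|e\|^2\ge9/8$, a contradiction.

Second, we show that $\|\beta\|<1$. Let $O=\{t\mid\rho_t<1\}$. For $t\in O$, the coordinates supporting $\sigma_t$ are below their upper bounds, so $e\le-q_t\sigma_t$ on them. The inner product of $\sigma_t$ with the vector $(1/p,\dots,1/p,1)$ of length $\sqrt2$ equals one. Hence $\|\sigma_t\|\ge1/\sqrt2$ and $\|q_O\|\le\sqrt2/3$.

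The entry of $e$ at $z_t$ is at most $q_t-\beta_t$, which gives

$$\|\beta_O\|\le(\sqrt2+1)/3<1.$$

If $t\notin O$ and $q_t>0$, then $z_t\ge1$, and this entry equals $q_t-\beta_t$. Consequently, $\|q\|\le\sqrt2/3+4/3<2$. Thus $\pi(x)=0$, and $z_t\le\rho_t\le1.01$ for all $t$. For $t\notin O$ we have $u_{t,0}\ge0.99$ and $A_{t,0}\ge2.8$. If $\beta_t>0$, then moving weight from $\beta_t$ to $b_{t,0}$ is feasible and increases $\Phi$ at a rate of at least $2.8-2.01-0.02$. Therefore $\beta$ vanishes outside $O$, and $\|\beta\|<1$.

Finally, let $t$ be the first index with $A_t^*<0.8$. Both norm constraints in $W$ are inactive, and $\beta_t<1$.

If $\beta_t<a_t$, we increase $\beta_t$ and decrease a positive $b_{t,j}$ by the same amount, if there is one. This is feasible and increases $\Phi$ at a rate of at least $1-2\omega-0.01-0.8>0$.

If $\beta_t=a_t$, we increase both. For $t>1$ we also increase a weight $b_{t-1,j}$ with $A_{t-1,j}\ge0.8$, while for $t=1$ the term $a_1$ contributes the rate $1$. The total rate is at least $1-2\omega-1.5+0.8-0.03>0$. Both cases contradict optimality. □

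We call a coordinate *small* if its absolute value is less than $\omega$. For a coordinate $w$, let $P_w$ be the projection which sets all coordinates after $w$ to zero.

**Lemma 3.3.** *The following properties hold.*

(i) *If $u_{t,0}$ and all later coordinates are small, then $h(x)=h(P_{z_t}x)$.*

(ii) *If all coordinates after $u_{t,J}$ are small, then $g(x)=g(P_{u_{t,J}}x)$.*

(iii) *If $v_{t,i}$ and all later coordinates are small, then $g(x)=g(P_{v_{t,i}}x)$ and $h(x)=h(P_{v_{t,i}}x)$.*

*Proof.* In case (i), we have $A_{t',j}<0$ for $t'\ge t$ and $1+z_{t'}<3/2$ for $t'>t$. Setting $b_{t',j}=0$ for $t'\ge t$ and $a_{t'}=\beta_{t'}=0$ for $t'>t$ preserves feasibility and does not decrease $\Phi$. The remaining maximization involves no coordinate after $z_t$.

Small coordinates satisfy the bounds defining $K$, and $z_{t'}<\rho_{t'}$ in a block whose coordinates are all small. This gives (ii).

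In case (iii), the $i$th term in $\rho_t$ is less than $p(3i+1)\omega$, and all later terms exceed this number. Together with the preceding observations, this proves the claim for $g$. The claim for $h$ follows from (i). □

### 3.2. Randomized methods.

For an $n\times d$ matrix $U$ with orthonormal columns, define

$$F_1(x)=\max\{g(U^Tx),\,36p(\|x\|-R)\},\qquad F_2(x)=\max\{h(U^Tx),\,10p(\|x\|-3R)\}.$$

Here $R$ depends only on $p$ and $T$, and it is so large that

$$R\ge\max\{1,h(0)\},\qquad\inf(g-h)+\min_W\Phi(0;\cdot)\ge-R/20.\tag{3}$$

Both functions are convex and $36p$-Lipschitz. Since $F_1(x)\ge10p(\|x\|-3R)$, Lemma 3.1 gives

$$F_1-F_2\ge-24T^{1+2/p},\qquad F_1(0)-F_2(0)\le0.\tag{4}$$

For $\|x\|>7R$ both maxima are attained by their second terms. This remains true if $g$ and $h$ are composed with any projection $P_w$.

**Lemma 3.4.** *If $x$ is $(10^{-6},1/40)$-critical for $F_1-F_2$, then $\|x\|\le2R$ and some coordinate $u_{T,j}$ of $U^Tx$ is not small.*

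*Proof.* Let $x_i$ and $\xi_i$ be as in Definition 2.1. Since $\|\xi_1\|\le10p+1/40$, the first term of $F_1$ is active at $x_1$. Hence $\|x_1\|\le3R/2$, and so $\|x\|\le2R$ and $\xi_2=U\nabla h(U^Tx_2)$. For $y=\nabla h(U^Tx_1)$, Lemma 3.1 yields $\|\xi_1-Uy\|\le1/20$.

We can write $\xi_1=(1-\theta)U\xi+36p\theta\hat x$, where $\xi\in\partial g(U^Tx_1)$ and $\theta\in[0,1]$. Here either $\theta=0$, or $\|x_1\|\ge R$ and $\hat x=x_1/\|x_1\|$. In the latter case, convexity gives $\xi^TU^Tx_1\ge g(U^Tx_1)$, and the definition of $h$ gives $y^TU^Tx_1\le h(U^Tx_1)-\min_W\Phi(0;\cdot)$. By (3),

$$\tfrac1{20}\ge(\xi_1-Uy)^T\hat x\ge-\tfrac1{20}+24p\theta.$$

In both cases $\|\xi-y\|\le1/20+48p\theta\le1/4$. Lemma 3.2 implies $A_T^*(U^Tx_1)\ge0.8$. Since $A_T^*$ is $4$-Lipschitz, $A_T^*(U^Tx)>0$, which is impossible if all $u_{T,j}$ are small. □

**Theorem 3.5.** *The lower bounds of Theorem* 2.2 *hold.*

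*Proof.* Fix the random choices of a method and draw $U$ uniformly. Suppose that a point $x$ depends only on an initial segment of the columns of $U$. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $n-d$. By Chebyshev's inequality, with probability at least $1-49dR^2/((n-d)\omega^2)$,

$$\|x\|>7R\quad\text{or all later coordinates of }U^Tx\text{ are small}.\tag{5}$$

Consider a method making $Tp^2-1$ first order calls. Let $w_1,\dots,w_{Tp^2}$ be the coordinates $v_{t,i}$ in their order. We simulate the method by answering its $k$th call with $g$ and $h$ replaced by $g\circ P_{w_k}$ and $h\circ P_{w_k}$. The $k$th query then depends only on the columns preceding $w_k$, and the output depends only on those preceding $w_{Tp^2}$. For large $n$, all these points satisfy (5) with probability at least $1/2$. On this event, Lemma 3.3(iii) shows that the simulated and true functions agree in a neighborhood of each query. The simulation is then the true run, and its output is not $(10^{-6},1/40)$-critical by Lemma 3.4.

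Next, consider a method making $T-1$ subproblem calls. We answer the $t$th call using $g\circ P_{u_{t,J}}$ or $h\circ P_{z_t}$, according to the requested component. The returned minimizer depends only on the columns up to $u_{t,J}$ or $z_t$, respectively. When it satisfies (5), Lemma 3.3 shows that the simulated and true components agree near it. By convexity it also solves the true subproblem. The two convex solution sets agree near it, so it is their common least norm element. The output does not depend on the columns of block $T$. For large $n$, the method therefore again fails with probability at least $1/2$.

Averaging over the random choices of the method gives, in each case, a fixed $U$ on which it fails with probability at least $1/2$. Now let

$$p=\lfloor\kappa/1440\rfloor,\qquad T=\big\lfloor(10^{-9}N)^{1-2/p}\big\rfloor,\qquad f_i(x)=4\cdot10^7\delta\varepsilon\,F_i(10^{-6}x/\delta).$$

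For large $\kappa$ and $N$ we have $p\ge4$ and $T\ge2$, and Assumption A follows from (4). The $(\delta,\varepsilon)$-critical points of $f$ correspond to the $(10^{-6},1/40)$-critical points of $F_1-F_2$. The complexities in (i) and (ii) are thus at least $T$ and $Tp^2$.

For (iii), we use Lemma 2.3 and apply (ii) with the parameters $(2\kappa\delta,3\varepsilon)$. This replaces $\kappa$ by $\kappa/3$ and $N$ by $N/(6\kappa)$. □

## 4. Escape procedures.

From now on, Assumption A holds and $\kappa,N\ge1$. Following [9], we use a procedure which either verifies the stopping condition at $x$ or finds a better point. The better point must satisfy

$$x^+\in B_\delta(x),\qquad f(x^+)\le f(x)-\delta\varepsilon/4.\tag{6}$$

The two procedures below are essentially known, and we include their analysis for completeness. Recall that the projected subgradient method minimizes a convex $G$-Lipschitz function over a ball of radius $r$ to accuracy $\eta$ with $O(1+G^2r^2/\eta^2)$ first order calls [15].

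For criticality, one DCA step with a trust region suffices.

**Lemma 4.1.** *With $O(1)$ subproblem calls or $O(\kappa^2)$ first order calls, one can deterministically either find $x^+$ satisfying* (6) *or verify that $x$ is $(\delta,\varepsilon)$-critical.*

*Proof.* Take $\xi_2\in\partial f_2(x)$, and let $x^+$ minimize $\varphi(w)=f_1(w)-\xi_2^Tw$ over $B_\delta(x)$ to accuracy $\delta\varepsilon/4$. If $\varphi(x^+)\le\varphi(x)-\delta\varepsilon/4$, then (6) follows from the convexity of $f_2$. Otherwise $\varphi>\varphi(x)-\delta\varepsilon/2$ on the ball. Then $\varphi+\varepsilon\|\cdot-x\|$ attains its minimum over the ball at an interior point $x_1$, and $\operatorname{dist}(\xi_2,\partial f_1(x_1))\le\varepsilon$. □

For Clarke stationarity, we use the randomized search of [7, 18]. Randomization makes the polytope assumption of [9] unnecessary. Below, $\xi_i(w)$ is the subgradient of $f_i$ returned at $w$.

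**Algorithm 1.** Escape procedure for Clarke stationarity.

- **Step 0.** *Initialization.* Draw $w$ uniformly from $B_\delta(x)$ and set $\xi=\xi_1(w)-\xi_2(w)$.
- **Step 1.** *Stopping test.* If $\|\xi\|\le\varepsilon$, then STOP with $x$ as the solution.
- **Step 2.** *Descent test.* Draw $d$ uniformly from $B_1(0)\cap B_{1/(8\kappa)}(-\xi/\|\xi\|)$. If $x^+=x+\delta d$ satisfies (6), then EXIT with $x^+$.
- **Step 3.** *Aggregation.* Draw $w$ uniformly from the segment $[x,x+\delta d]$, and set $\xi'=\xi_1(w)-\xi_2(w)$. Replace $\xi$ by $\xi+\frac{\|\xi\|^2}{32L^2}(\xi'-\xi)$ and go to Step 1.

**Lemma 4.2.** *Algorithm* 1 *uses $O(\kappa^2)$ first order calls in expectation. Almost surely, it stops in Step* 1 *only if $x$ is $(\delta,\varepsilon)$-Clarke stationary.*

*Proof.* Each sampled point $w$ has a density, so both components are almost surely differentiable there. Hence $\xi$ stays in $\partial_\delta^Gf(x)$. For almost every $d$ failing the descent test,

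$$\mathbb E[d^T\xi'\mid\xi,d]=\frac{f(x+\delta d)-f(x)}\delta>-\frac\varepsilon4.$$

Since $\|\xi'\|\le2L$, this gives $\mathbb E[\xi^T\xi'\mid\xi,d]\le\varepsilon\|\xi\|/2\le\|\xi\|^2/2$. Step 3 therefore decreases $\|\xi\|^2$ by at least $\|\xi\|^4/(64L^2)$ in expectation.

Let $\mu_k$ be the mean of $\|\xi\|^2$ after $k$ updates, where $\|\xi\|^2$ is counted as zero if the procedure ended earlier. Jensen's inequality gives $\mu_{k+1}\le\mu_k-\mu_k^2/(64L^2)$, and so $\mu_k\le64L^2/k$. By Markov's inequality, from any state the procedure ends within $\lceil128\kappa^2\rceil$ updates with probability at least $1/2$. □

## 5. Multiscale method for DC functions.

Repeating an escape procedure solves the problem after at most $4N+1$ escapes. Our method first tries convex models of $f$ on many scales, and it accepts a slightly smaller rate of decrease on larger scales. As a result, a long sequence of short steps is nearly straight. We show that $f_2$ cannot be strongly curved on all scales along such a sequence, so long steps must occur. This type of argument is in the spirit of quantitative differentiation [5].

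Let $M=\lceil e^{C_0\kappa}\rceil$, where $C_0$ is a large absolute constant fixed in Theorem 5.8. Let $m$ be the largest integer with $M^{m+2}\le2N$. If $m<1$, we only repeat the escape procedure. Otherwise, put

$$\eta_j=2\Delta M^{j-m},\qquad s=\frac\varepsilon8,\qquad s_j=s\Big(1-\frac j{2m}\Big),\qquad R_j=\frac{2m\eta_j}s,\qquad\tau_j=\frac{\sqrt{8m}\,\eta_j}s,\qquad\gamma=\frac{2L}{\sqrt m}.$$

We use $\eta_j$ for all integers $j\ge0$, and $s_j$ for $0\le j\le m$. Note that $\eta_0\ge M^2\delta\varepsilon$. The *net decrease* at level $j$ is

$$D_j(x,x')=f(x)-f(x')-s_j\|x'-x\|.$$

It is nondecreasing in $j$ and superadditive, that is, $D_j(x,x'')\ge D_j(x,x')+D_j(x',x'')$.

### 5.1. Model for the second component.

At level $j$ we linearize $f_2$ by an aggregate subgradient, which approximates the gradient of a Moreau envelope of $f_2$. Let

$$H_j(y;x)=\frac{\alpha(y;x)}{\eta_j}+\frac{\|y\|^2}{\gamma^2},\qquad E_j(x)=\min_yH_j(y;x).$$

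The aggregation in the next lemma is the conditional gradient method; see [2].

**Lemma 5.1.** *With $4m+1$ first order calls one can compute a vector $y_j(x)$ of norm at most $L$ such that $H_j(y_j(x);x)\le E_j(x)+1$.*

*Proof.* Let $\lambda=2\eta_j/\gamma^2$ and $y^0\in\partial f_2(x)$. For $k\ge0$, take $\xi^k\in\partial f_2(x-\lambda y^k)$ and set $y^{k+1}=y^k+t_k(\xi^k-y^k)$ with $t_k=2/(k+2)$. The vector $\xi^k$ minimizes $\alpha(y;x)+\lambda y^Ty^k$ over $y$. By convexity, the gaps $\Gamma_k=H_j(y^k;x)-E_j(x)$ satisfy

$$\Gamma_{k+1}\le(1-t_k)\Gamma_k+t_k^2\|\xi^k-y^k\|^2/\gamma^2\le(1-t_k)\Gamma_k+mt_k^2.$$

Induction gives $\Gamma_k\le4m/(k+2)$ for $k\ge1$. Take $y_j(x)=y^{4m}$. □

We say that level $j$ is *good* at $x$ if $E_j(x)-E_i(x)\le i-j$ for all $i>j$. This notion is used only in the analysis.

**Lemma 5.2.** *The following properties hold.*

(i) *At every point, at least $m/2$ of the levels $0\le j<3m/4$ are good.*

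(ii) *Let $j$ be good at $x$ and $x'$. Put $y=y_j(x)$, $y'=y_j(x')$, and $B=(y-y')^T(x-x')$. Then*

$$B\ge\alpha(y;x')-6\eta_j\ge-6\eta_j,\tag{7}$$

$$\|y-y'\|^2\le4\gamma^2\big(i-j+2+B_+/\eta_i\big)\quad\text{for all }i>j.\tag{8}$$

*Proof.* The sequence $E_j(x)$ is nonincreasing and lies in $[0,L^2/\gamma^2]=[0,m/4]$. Take the first level $j$ which is not good, choose $i>j$ with $E_j-E_i>i-j$, and continue from level $i$. The resulting disjoint intervals $[j,i)$ cover all levels which are not good. Their total length is at most $m/4$, which proves (i).

In case (ii), we have

$$E_j(x)-1\le E_{j+1}(x)\le H_{j+1}(y;x)\le E_j(x)+1-(1-1/M)\,\alpha(y;x)/\eta_j.$$

Thus $\alpha(y;x)\le3\eta_j$, and likewise $\alpha(y';x')\le3\eta_j$. Now (7) follows from (1).

For (8) we may assume by symmetry that $\|y\|\le\|y'\|$. The midpoint $\bar y$ of $y$ and $y'$ satisfies

$$\|\bar y\|^2\le\|y'\|^2-\tfrac14\|y-y'\|^2,\qquad\alpha(\bar y;x')\le\tfrac12(B+9\eta_j)\le B_++\eta_i.$$

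Since $\|y'\|^2/\gamma^2\le E_j(x')+1$, we obtain

$$E_j(x')-(i-j)\le H_i(\bar y;x')\le\frac{B_+}{\eta_i}+E_j(x')+2-\frac{\|y-y'\|^2}{4\gamma^2}.\qquad\square$$

### 5.2. Direction finding.

For $0\le j<m$, the trial point $w_j(x)$ is a solution, to accuracy $\eta_j$ in value, of the convex problem

$$\begin{cases}\text{minimize}&\varphi_j(w)=f_1(w)-y_j(x)^Tw+s_j\|w-x\|\\ \text{subject to}&\|w-x\|\le R_{j+1}.\end{cases}\tag{9}$$

It costs one subproblem call or $O(\kappa^2m^2M^2)$ first order calls.

**Lemma 5.3.** *If $\|x'-x\|\le R_{j+1}$, then*

$$\alpha(y_j(x);x')\ge D_j(x,x')-D_j(x,w_j(x))-\eta_j.$$

*Proof.* Let $y=y_j(x)$. For every $w$,

$$D_j(x,w)=f(x)-f_2^*(y)-\varphi_j(w)+\alpha(y;w).$$

We compare $w=x'$ with $w=w_j(x)$, using $\varphi_j(w_j(x))\le\varphi_j(x')+\eta_j$ and $\alpha\ge0$. □

### 5.3. Algorithm.

The method uses the escape procedure of Lemma 4.1 for criticality, and Algorithm 1 for Clarke stationarity.

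**Algorithm 2.** Multiscale method for DC minimization.

- **Step 0.** *Initialization.* Set $x_0=0$ and $k=0$.
- **Step 1.** *Trial points.* Compute $y_j(x_k)$ and $w_j(x_k)$ for $j=0,\dots,m-1$.
- **Step 2.** *Descent test.* If $D_j(x_k,w_j(x_k))\ge\eta_j$ for some $j$, take the largest such $j$, set $x_{k+1}=w_j(x_k)$, and go to Step 4. This is a *step of level $j$*.
- **Step 3.** *Escape.* Starting from $x_k$, apply the escape procedure repeatedly, each time at the point it last returned. If it verifies the stopping condition, then STOP with the verified point. As soon as it returns $x^+$ with $D_0(x_k,x^+)\ge\eta_0$, set $x_{k+1}=x^+$. This is a *step of level $0$*.
- **Step 4.** *Update.* Set $k=k+1$ and go to Step 1.

By (6), each successful escape has net decrease at least $\delta\varepsilon/8$ at level $0$. Hence Step 3 uses at most $\lceil8\eta_0/(\delta\varepsilon)\rceil$ escapes. Every step decreases $f$ by at least $\eta_0$, so the sequence of *iterates* $x_k$ is finite.

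### 5.4. Complexity.

We arrange the iterates into a tree of *runs*. The whole sequence is the only run of level $m$. A run of level $j+1$ is divided into consecutive runs of level $j$, called its *children*, as follows. The first child starts at the first iterate of the run. If a child starts at $x$, then the first later iterate $x'$ of the run with $D_j(x,x')\ge\eta_j$ starts the next child.

If a run of level $i$ starts at $x$, then

$$D_i(x,x')<\eta_i\quad\text{for all iterates }x'\text{ of the run}.\tag{10}$$

For $i=m$ this holds because $\eta_m=2\Delta$.

We join the iterates of a run $I$ by a polygonal path, parametrized by arc length $\sigma$. Its length is $\ell_I$ and its unit velocity is $v(\sigma)$. The unit vector $e_I$ points from the first iterate to the last one. It is arbitrary if $I$ has only one iterate.

**Lemma 5.4.** *Each run of level $0$ consists of one iterate. A run $I$ of level $i\ge1$ has at most $M$ children, all steps between its iterates have level less than $i$, and*

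$$\ell_I\le R_i,\qquad\int_I\|v-e_I\|\,d\sigma\le\tau_i.\tag{11}$$

*Proof.* All steps have level less than $m$. By downward induction, the steps inside a run of level $i$ have level at most $i$, so each has $D_i\ge0$. A step of level $i$ would then contradict (10) by superadditivity. In particular, a run of level $0$ contains no step.

If $I$ has $k$ children, then $D_i\ge(k-1)\eta_{i-1}$ between the starting points of the first and the last child. Hence (10) gives $k\le M$.

Let $d$ be the displacement along $I$. The decrease of $f$ along $I$ is at least $s_{i-1}\ell_I$ and less than $\eta_i+s_i\|d\|$. Thus

$$\frac s{2m}\ell_I+s_i(\ell_I-\|d\|)<\eta_i.$$

This gives $\ell_I\le R_i$ and $\int_I\|v-e_I\|^2d\sigma=2(\ell_I-\|d\|)\le4\eta_i/s$. The Cauchy–Schwarz inequality completes the proof. □

The next lemma is the source of the exponent $1/\kappa$. Its proof rests on the Fourier argument behind Hilbert's inequality.

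**Lemma 5.5.** *Let $q\ge8$, and let $a_k,b_k$, $k=1,\dots,q$, be vectors in a Euclidean space such that*

$$\|b_k-b_l\|\le1,\qquad(b_k-b_l)^T(a_k-a_l)\ge|k-l|\quad\text{for all }k,l.$$

*Then $\Lambda=\sum_{k<q}\|a_{k+1}-a_k\|$ satisfies $q\ln(q/4)\le52\Lambda$.*

*Proof.* We may assume that $b_1=0$. Put $\lambda_k=\|a_{k+1}-a_k\|\ge1$ and $t_k=\sum_{l<k}\lambda_l$. Let $a(u)$ be the polygonal path parametrized by arc length on $[0,\Lambda]$, extended by constants. Let $b(u)=b_k$ on the cell $[t_k,t_{k+1})$, and $b(u)=0$ outside $[0,\Lambda)$. Define

$$\Psi(r)=\int_{\mathbb R}\big(b(u+r)-b(u)\big)^T\big(a(u+r)-a(u)\big)\,du.$$

By Plancherel's theorem,

$$|\Psi(r)|\le\frac1{2\pi}\int_{\mathbb R}\frac{|e^{\mathrm ir\theta}-1|^2}{|\theta|}\,\|\widehat b(\theta)\|\,\|\widehat{a'}(\theta)\|\,d\theta.$$

Since $\int_0^\infty|e^{\mathrm ir\theta}-1|^2r^{-2}dr=\pi|\theta|$, we get

$$\int_0^\infty|\Psi(r)|\,r^{-2}dr\le\pi\|b\|_{L^2}\|a'\|_{L^2}\le\pi\Lambda.\tag{12}$$

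Now let $1\le r\le q/4$. The points $u\notin[0,\Lambda-r)$ contribute at least $-2r^2$ to $\Psi(r)$. For the other points, let $u$ lie in cell $k$ and $u+r$ in cell $l$. The integrand vanishes if $k=l$. If $k<l$, it is at least

$$l-k-3\min\{\lambda_k,r\}-\min\{\lambda_l,r\}.$$

For $\lambda_k\le r$, this follows by replacing $a(u)$ with $a_k$ and $a(u+r)$ with $a_l$. For $\lambda_k>r$, it holds because the integrand is at least $-r$ and $l-k\le r+1\le2r$.

For fixed $k$, the points $u$ in cell $k$ with $l>k$ have measure at most $\min\{\lambda_k,r\}$. The analogous bound holds for fixed $l$. Moreover, $l-k$ counts the points $t_i$ in $(u,u+r]$. At least $q/4$ indices satisfy $1+q/4\le i\le3q/4$. Each of them has $r\le t_i\le\Lambda-r$ and contributes $r$ to the integral of $l-k$. Consequently,

$$\Psi(r)\ge\frac{qr}4-4\sum_k\min\{\lambda_k,r\}^2-2r^2.$$

We integrate against $r^{-2}$ over $[1,q/4]$ and use $\int_0^\infty\min\{\lambda,r\}^2r^{-2}dr=2\lambda$. Together with (12), this gives

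$$\frac q4\ln\frac q4\le\pi\Lambda+8\Lambda+\frac q2\le13\Lambda.\qquad\square$$

For the next two lemmas, fix a level $j<m$ and a set $S$ of iterates at which $j$ is good. Write $y(x)=y_j(x)$. Let $I$ be a run of level $i>j$ which meets $S$. As $x$ ranges over $S\cap I$, let $r_I$ be the diameter of the set of vectors $y(x)$, and let $o_I$ be the oscillation of $e_I^Ty(x)$. Put

$$\zeta_I=r_I\tau_i+\kappa\eta_i,\qquad V_I=o_I\ell_I+\zeta_I,\qquad Y_I=\sqrt{V_I/(\kappa\eta_i)}.$$

By (11), two iterates $x,x'$ of $I$ with arc length positions $\sigma,\sigma'$ satisfy

$$\|x'-x-(\sigma'-\sigma)e_I\|\le\tau_i.\tag{13}$$

Hence $(y(x')-y(x))^T(x'-x)\le V_I$ on $S\cap I$. We apply (8) with the index $i+1$ and use $M\ge\kappa$ to get $r_I^2\le4\gamma^2(i-j+3+Y_I^2)$. Since $\gamma\tau_i\le46\kappa\eta_i$, it follows that

$$\zeta_I\le200\,\kappa\eta_i\,(i-j+Y_I).\tag{14}$$

**Lemma 5.6.** *If at least $M/32$ children of a run $I$ of level $j+1$ meet $S$, then*

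$$\ln(M/1280)\le24000\,\kappa Y_I^2.$$

*Proof.* Let $x,x'\in S$ lie in the children numbered $k<k'$, and let $x^+$ be the iterate following $x$. All steps inside $I$ have $D_j\ge0$. Thus superadditivity gives $D_j(x^+,x')\ge(k'-k-1)\eta_j$.

If $D_j(x,w_j(x))\ge\eta_j$, then $x^+=w_j(x)$, because no step inside $I$ has a higher level. In every case, therefore, $D_j(x,w_j(x))\le D_j(x,x^+)+\eta_j$. Lemma 5.3 applies by (11). Together with (7), it yields

$$(y(x')-y(x))^T(x'-x)\ge(k'-k-9)\eta_j.\tag{15}$$

Take every tenth of the children meeting $S$, and select one iterate of $S$ from each. This gives $q\ge M/320$ points $x^1,\dots,x^q$ with positions $\sigma_1<\dots<\sigma_q$. The vectors $z^k=x^k-\sigma_ke_I$ satisfy $\sum_k\|z^{k+1}-z^k\|\le\tau_{j+1}$ by (11). Define

$$a_k=\frac{\sqrt2}{\eta_j}\big(r_Iz^k,\ o_I\sigma_k\big),\qquad b_k=\frac1{\sqrt2}\Big(\frac{y(x^k)}{r_I},\ \frac{e_I^Ty(x^k)}{o_I}\Big),$$

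where a quotient with zero denominator is read as zero. Then $\|b_k-b_l\|\le1$, and (15) gives

$$(b_k-b_l)^T(a_k-a_l)=\frac{(y(x^k)-y(x^l))^T(x^k-x^l)}{\eta_j}\ge|k-l|.$$

The path through the points $a_k$ has length at most $\sqrt2V_I/\eta_j=\sqrt2\kappa MY_I^2$. The claim follows from Lemma 5.5. □

It remains to show that $Y_I$ is bounded on average. The reason is that the slope of $f_2$ along a nearly straight path is nearly monotone, so its oscillation is shared among the children.

**Lemma 5.7.** *There is an absolute constant $C_1$ such that, if $M\ge2^{30}$ and a run $I$ of level $i\ge j+2$ meets $S$, then*

$$\sum_{I'}Y_{I'}\le M\Big(\frac{Y_I}{32}+C_1(i-j)\Big),$$

*where the sum is over the children $I'$ of $I$ which meet $S$.*

*Proof.* Let $\phi(x)=e_I^Ty(x)$, and let $\tilde o_{I'}$ be its oscillation on $S\cap I'$. We have $o_{I'}\le\tilde o_{I'}+r_I\|e_{I'}-e_I\|$. Moreover, (11) gives

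$$\sum_{I'}\ell_{I'}\|e_{I'}-e_I\|\le\sum_{I'}\int_{I'}\big(\|v-e_{I'}\|+\|v-e_I\|\big)d\sigma\le2\tau_i.$$

Therefore

$$\sum_{I'}\big(V_{I'}-\tilde o_{I'}\ell_{I'}\big)_+\le3r_I\tau_i+\kappa\eta_i\le3\zeta_I.\tag{16}$$

Let $A=3\cdot2^{14}$ and $\lambda=\ell_I/A$. Call a child *long* if $\ell_{I'}>\lambda$, and *short* otherwise. There are at most $A$ long children, and $\sum\tilde o_{I'}\ell_{I'}\le V_I$ over them. We claim that

$$\sum_{I'\text{ short}}\tilde o_{I'}\ell_{I'}\le\frac{3V_I}A+A\zeta_I.\tag{17}$$

This is clear if $\ell_I=0$. Otherwise, let $\bar\phi(\sigma)$ be the maximum of $\phi$ over the points of $S\cap I$ with position at most $\sigma$. If there is no such point, let $\bar\phi(\sigma)=\min_{S\cap I}\phi$. The function $\bar\phi$ is nondecreasing on $\mathbb R$, with total increase $o_I$. By (7) and (13), any two points of $S\cap I$ satisfy

$$(\sigma'-\sigma)(\phi(x')-\phi(x))\ge-\zeta_I.$$

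Hence a point $x\in S\cap I$ with position $\sigma$ satisfies

$$\bar\phi(\sigma-\lambda)-\zeta_I/\lambda\le\phi(x)\le\bar\phi(\sigma).$$

For every $\sigma$ in the arc of a short child $I'$, it follows that

$$\tilde o_{I'}\le\bar\phi(\sigma+\lambda)-\bar\phi(\sigma-2\lambda)+\zeta_I/\lambda.$$

Integration over these disjoint arcs bounds the left side of (17) by $3\lambda o_I+A\zeta_I$. This proves (17).

We now apply the Cauchy–Schwarz inequality to the short children, to the long children, and to the terms of (16). This gives

$$\sum_{I'}\sqrt{V_{I'}}\le\sqrt{M(3V_I/A+A\zeta_I)}+\sqrt{AV_I}+\sqrt{3M\zeta_I}.$$

Dividing by $\sqrt{\kappa\eta_i/M}$ and using (14), we obtain

$$\frac1M\sum_{I'}Y_{I'}\le\Big(\sqrt{3/A}+\sqrt{A/M}\Big)Y_I+\big(\sqrt A+\sqrt3\big)\sqrt{200(i-j+Y_I)}.$$

The first term is at most $Y_I/64$. The second is at most $Y_I/64+C_1(i-j)$ for an absolute constant $C_1$. □

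**Theorem 5.8.** *If $C_0$ is a sufficiently large absolute constant, then Algorithm* 2 *generates at most $(M/2)^m$ iterates.*

*Proof.* Fix a set $\mathcal J$ of at least $m/2$ integers in $[0,3m/4)$. Let $S$ consist of the iterates at which all levels in $\mathcal J$ are good. By Lemma 5.2(i), at most $2^m$ such sets $S$ cover all iterates. It therefore suffices to prove $|S|\le(M/4)^m$, and we may assume $S\ne\emptyset$.

Set $n_m=1$. For $j<m$, let $n_j=Mn_{j+1}/16$ if $j\in\mathcal J$, and $n_j=Mn_{j+1}$ otherwise. We show by downward induction that at most $n_j$ runs of level $j$ meet $S$. For $j\notin\mathcal J$ this follows from Lemma 5.4.

Let $j\in\mathcal J$, and define the numbers $Y_I$ for this $j$ and $S$. For $i>j$, put $Z_i=n_i^{-1}\sum Y_I$, where the sum is over the runs of level $i$ meeting $S$. Lemma 5.7, the induction hypothesis, and $n_{i-1}\ge Mn_i/16$ give

$$Z_{i-1}\le\tfrac12Z_i+16C_1(i-j)\quad\text{for }j+2\le i\le m.$$

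The bounds $r_I,o_I\le2L$ and (11) give $Z_m\le9\sqrt m$. Since $m-j>m/4$, we conclude that

$$Z_{j+1}\le18\sqrt m\,2^{-m/4}+16C_1\sum_{k\ge2}k2^{2-k}\le C_2.$$

Here $C_2$ is an absolute constant which does not depend on $C_0$.

Thus at most $n_{j+1}/32$ runs of level $j+1$ have $Y_I>32C_2$. Together they have at most $Mn_{j+1}/32$ children. We choose $C_0$ so large that, for all $\kappa\ge1$,

$$M\ge2^{30}\quad\text{and}\quad\ln(M/1280)>24000(32C_2)^2\kappa.$$

By Lemma 5.6, each of the other runs has fewer than $M/32$ children meeting $S$. In total, at most $Mn_{j+1}/16=n_j$ runs of level $j$ meet $S$, which completes the induction.

Runs of level $0$ are single iterates, so $|S|\le n_0\le M^m16^{-m/2}=(M/4)^m$. □

**Theorem 5.9.** *Let Assumption* A *hold and let $\kappa,N\ge1$. There is an absolute constant $c>0$ with the following properties.*

(i) *With the escape procedure of Lemma* 4.1*, the method deterministically finds a $(\delta,\varepsilon)$-critical point using $O(N^{1-c/\kappa})$ subproblem calls or $O(\kappa^2N^{1-c/\kappa})$ first order calls.*

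(ii) *With Algorithm* 1*, it almost surely finds a $(\delta,\varepsilon)$-Clarke stationary point, using $O(\kappa^2N^{1-c/\kappa})$ first order calls in expectation.*

*In particular, the upper bounds of Theorem* 2.2 *hold.*

*Proof.* The method stops only when the escape procedure verifies the stopping condition. Note that $\log_2M=O(\kappa)$. If $m<1$, then $N<M^3$, and the number of escapes is $O(N)=O(N^{1-1/\log_2M})$.

Let $m\ge1$. By Lemmas 4.1, 4.2, and 5.1 and the cost of (9), the expected number of first order calls per iterate is

$$O\Big(\kappa^2m^3M^2+\kappa^2\frac{\eta_0}{\delta\varepsilon}\Big)=O\Big(\kappa^2m^3\frac{\eta_0}{\delta\varepsilon}\Big).$$

In case (i) this bound is deterministic, and with the subproblem oracle it holds without the factor $\kappa^2$. Theorem 5.8 holds for every outcome of the escapes, and $M^m\eta_0/(\delta\varepsilon)=2N$. The total cost is therefore

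$$O(\kappa^2Nm^32^{-m})=O(\kappa^2N2^{-m/2}),$$

again without $\kappa^2$ for the subproblem oracle. Since $M^{m+3}>N$, we have $2^{-m/2}\le3N^{-1/(2\log_2M)}$. This proves (i) and (ii).

Finally, we may interrupt the randomized method after three times the bound on its expected cost. By Markov's inequality, it then succeeds with probability at least $2/3$. □

## 6. Conclusions.

For DC functions with globally Lipschitz components, and for $\kappa$ and $N$ above an absolute constant, we have determined the dimension-free complexity of approximate criticality. It is $N^{1-\Theta(1/\kappa)}$ convex subproblems or $\kappa^2N^{1-\Theta(1/\kappa)}$ subgradients, up to constant factors. With randomization, approximate Clarke stationarity obeys the same first order upper bound, and its exponent of $1/\delta$ is also $1-\Theta(\varepsilon/L)$.

Two quantitative questions remain open. We have not identified the constant in the exponent, and for Clarke stationarity the prefactors of our two bounds differ by a factor $\kappa$. The results are worst-case statements in high dimension. The constants are large, and the multiscale method improves on the classical bound only when $\ln N$ is large compared with $\kappa$. We make no claim about its numerical performance.
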